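# Width-Independent Set-Valued Sensitivity Analysis of Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the whole solution set of a deep fully connected ReLU network moves when the training features are perturbed. Wang, Wang and Ban stated a Lipschitz-like property near a single solution, under zero training error and a rank condition. We remove both assumptions and make the property global in the weights. For data outside one algebraic hypersurface, every stationary point, differentiable or not, continues to all nearby data, and the relative change of each layer is at most proportional to the perturbation. The hypersurface, the modulus and the admissible radius are the same for all solutions and **all widths**. For $n$ samples and $H$ hidden layers, the modulus is at most $2^{O(Hn^3)}$ divided by the distance to the hypersurface. A second bound has exponent linear in the number of weights and activations, and we show that this order is attained. For Gaussian features in dimension $d$ and a fixed architecture of sufficient width, the modulus is $O(d^{-1/2})$ if $n/d\to\alpha<1$ and $e^{\Theta(n)}$ if $n/d\to\alpha>1$.

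## 1 Introduction

Sensitivity analysis asks how the solution of a learning problem depends on its data. For a deep neural network (DNN), the usual tool is the influence function [2], which needs an invertible Hessian. Since trained networks have non-isolated solutions, Wang, Wang and Ban [1] proposed to study the set-valued mapping $T$ from features to solutions. This mapping is *Lipschitz-like* at $(\bar x,\bar w)$ if there are neighborhoods $V$ of $\bar x$ and $U$ of $\bar w$ and a constant $\kappa$ with

$$T(x')\cap U\subset T(x)+\kappa\|x-x'\|\,\mathbb B\qquad\text{for all }x,x'\in V, \tag{1}$$

where $\mathbb B$ is the closed unit ball. Their main result [1, Theorems 2 and 3] asserts (1) for each layer of the stationary set of a Deep Fully Connected Neural Network (DFCNN), and gives a formula for $\kappa$.

Two issues remain. First, that result needs zero training error, differentiability, and a rank condition. Together these force the network to have one hidden layer and an invertible Hessian (Section 3, Remark 1). Second, $U$, $V$ and $\kappa$ depend on the chosen solution. The solution set is typically unbounded and its dimension grows with the width. Local statements therefore give no perturbation size that all solutions tolerate.

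Our contributions are the following.

1) For all features outside a hypersurface and for arbitrary labels, we prove the Lipschitz-like property at every stationary point at once. The relative modulus and the radius do not depend on the solution or on the width. We also cover local and global minimizers of positive loss, with a bound that depends on the width.

2) We bound the modulus in terms of the distance to that hypersurface, and derive a tail bound for randomly perturbed data.

3) We determine the exponential order of the modulus for Gaussian data with $n$ proportional to $d$ and fixed width and depth. There is a threshold at $n/d=1$. Above it, even a differentiable zero-loss solution of polynomial norm can be exponentially sensitive to a single sample.

## 2 Preliminary knowledge

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\circ$ for the entrywise product. The features form a matrix $x=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$, which we identify with a point of $\mathbb R^N$, $N=nd$. The weights are $w=(W_1,\dots,W_H)$. For a mapping $T$ from features to sets of weights, $T_h(x)=\{W_h: w\in T(x)\}$ is its $h$-th layer. The infimum of the constants in (1) is denoted by $\operatorname{lip}T(\bar x\mid\bar w)$.

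**Definition 1 (Uniform modulus).** The modulus $\kappa_T(\bar x)$ is the infimum of the $\kappa>0$ with the following property. For all $x,x'$ within distance $1/\kappa$ of $\bar x$ and **every** $w\in T(x)$, there is $w'\in T(x')$ with

$$\|W_h'-W_h\|\le\kappa\,\|W_h\|\,\|x'-x\|,\qquad 1\le h\le H. \tag{2}$$

The *entrywise modulus* $\kappa^{\rm e}_T(\bar x)\ge\kappa_T(\bar x)$ is defined in the same way, with (2) required for each individual weight.

**Remark 1:** If $\kappa>\kappa_T(\bar x)$, then

$$T_h(x')\cap\beta\mathbb B\subset T_h(x)+\kappa\beta\|x-x'\|\,\mathbb B$$

for every $\beta>0$ and all $x,x'$ within $1/\kappa$ of $\bar x$. The same inclusion holds for $T$. So a finite uniform modulus gives (1) at every solution, both for $T$ and for each layer. In particular, $\operatorname{lip}T(\bar x\mid\bar w)\le\kappa_T(\bar x)\|\bar w\|$.

**Definition 2 (Distance to a hypersurface).** For a nonzero complex polynomial $P$ in $N$ variables, $r_P(x)$ is the distance from $x$ to $\{z\in\mathbb C^N:P(z)=0\}$. We use the convention $1/\infty=0$.

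The real points with $r_P(x)=0$ form a closed set of measure zero.

## 3 Uniform Lipschitz-like property of Deep Fully Connected Neural Networks

We use the model of [1]. It has $W_1\in\mathbb R^{m\times d}$, $W_h\in\mathbb R^{m\times m}$ for $h\ge2$, a fixed output vector $a\in\mathbb R^m$, and fixed labels $y\in\mathbb R^n$. Let $p$ be the number of weights and put $s=p+nmH$. The forward pass is

$$A_0=x,\quad Z_h=W_hA_{h-1},\quad \Theta_h=\mathbf 1(Z_h>0),\quad A_h=\Theta_h\circ Z_h,\quad \rho=A_H^\top a-y,$$

and the empirical risk is $\|\rho\|^2/(2n)$. The backward pass is

$$B_H=a\rho^\top,\qquad G_h=\Theta_h\circ B_h,\qquad B_{h-1}=W_h^\top G_h .$$

The gradient is $R(x,w)=\frac1n(G_hA_{h-1}^\top)_{h\le H}$. As in the formulas of [1], the ReLU is given derivative $0$ at $0$. We consider the stationary set and the zero-loss set,

$$F(x)=\{w:R(x,w)=0\},\qquad S_0(x)=\{w:\rho=0\},$$

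and also the sets $S(x)$ and $S_{\rm loc}(x)$ of global and local minimizers.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all $n,d,H$ and $y$.*

*(a) Let $T\in\{F,S_0\}$ and $D=2^{CHn^3}$. There is a nonzero polynomial $P$ of degree at most $D$ such that, for every width $m$ and every $a\in\mathbb R^m$,*

$$\kappa_T(\bar x)\le \frac{D}{r_P(\bar x)}\qquad\text{whenever }P(\bar x)\ne0 .$$

*(b) Let $T\in\{F,S_0\}$, fix $m$, and let $D=2^{Cs}$. There is a nonzero polynomial $P$ of degree at most $D$ such that $\kappa_T^{\rm e}(\bar x)\le D/r_P(\bar x)$ for every $a$, whenever $P(\bar x)\neq0$.*

*(c) For $T\in\{S,S_{\rm loc}\}$ and fixed $m$ and $a$, the bound in (b) holds with $D=2^{s^C}$.*

*In (a) and (b), the new solution can be chosen so that every preactivation keeps its sign, zero included.*

Proof: see Appendix B.

**Remark 1:** The proof in [1] uses Assumption 1 of that paper in the form $\rho=0$. Its Assumption 2 asks that $[\nabla_wR,\nabla_{x_k}R]$ have rank $p$. At a zero-loss point with nonzero preactivations, this matrix is $\frac1nJ^\top[J,\nabla_{x_k}\rho]$, where $J=\nabla_w\rho\in\mathbb R^{n\times p}$. So $J$ must be injective. Then $p\le n$ and the Hessian $J^\top J/n$ is invertible. Moreover $H=1$, because otherwise $J$ annihilates the rescaling direction $(W_1,-W_2,0,\dots,0)$. Theorem 1 places no condition on the solution.

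**Remark 2:** If $S_0(\bar x)\neq\emptyset$, then $S_0$ is nonempty throughout the ball in Definition 1, so $S=S_0$ there. For networks that can fit the data, (a) and (b) therefore apply to the global minimizers.

The next result bounds the modulus for an arbitrary data set plus independent noise.

**Theorem 2.** *Let the entries of $\bar x$ be independent, with densities bounded by $\phi$. For every nonzero polynomial $P$ of degree at most $D$ and every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,*

$$D/r_P(\bar x)\le 6N^{3/2}D^4\phi/\varepsilon .$$

*In particular, $\sup_{m,a}\kappa_F(\bar x)\le d^{3/2}\,2^{O(Hn^3)}\phi/\varepsilon$ with probability at least $1-\varepsilon$.*

Proof: see Appendix A.

## 4 Sensitivity threshold for the solution set

We now show that exponential growth occurs on typical data, and locate where it begins.

**Theorem 3.** *Let $T\in\{F,S_0\}$.*

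*(a) If $\bar x$ has linearly independent columns, then $\kappa_T(\bar x)\le2/\sigma_{\min}(\bar x)$ for all $m,H,a,y$. For standard Gaussian features with $n/d\to\alpha<1$, this is $O(d^{-1/2})$ with probability tending to one.*

*(b) Fix $\alpha>1$, $H\ge1$, an even $m\ge16\alpha$, and $a=(1,-1,\dots,1,-1)$. Let $d\to\infty$ with $n/d\to\alpha$. Take any deterministic $y\in\{\pm1\}^n$ and standard Gaussian $\bar x$. There are constants $c,C>0$ such that, with probability tending to one,*

$$e^{cn}\le\kappa_T(\bar x)\le\kappa^{\rm e}_T(\bar x)\le e^{Cn}.$$

*On the same event, some $\bar w\in S_0(\bar x)$ with $\|\bar w\|\le d^C$ and no vanishing preactivation satisfies $\operatorname{lip}T(\bar x\mid\bar w)\ge e^{cn}$. This holds even when only one suitably chosen sample is perturbed.*

Proof: see Appendix C.

**Remark 1:** In (b) we have $s=\Theta(n)$. So the exponent in Theorem 1(b) cannot be replaced by $o(s)$.

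**Remark 2:** For $H=1$ we have $F_1=F$, and the formula in [1, Theorem 2] is at most $\|W_1\|/\|x_k\|$. This is polynomial in $d$ at the solution in (b). That formula therefore does not remain valid once the rank condition is dropped.

## 5 A toy example

Some exceptional data must be excluded at every width and depth. Let $n=d=2$, $y=(1,1)$ and $\bar x_1=\bar x_2=(1,0)^\top$. Take $a$ and a zero-loss $\bar w$ with all entries positive. Near $(\bar x,\bar w)$ the outputs are $g(w)^\top x_i$, where

$$g(w)=W_1^\top\cdots W_H^\top a. \tag{3}$$

Stationarity in $W_1$ then means $x\rho=0$. Move the second sample to $(1+t,t^2)^\top$ with $t\ne0$ small. Now $x$ is invertible, so stationarity forces $\rho=0$ and $g(w)=(1,-1/t)^\top$. Hence $F(x)$ misses a fixed neighborhood of $\bar w$, and (1) fails.

## 6 Related work

The framework and the question come from [1]. Cooper [3] described generic zero-loss sets of smooth overparameterized networks. El Harzli et al. [4] gave sufficient conditions for the algorithmic stability of minimum-norm ReLU interpolants. That notion concerns the predictions of selected solutions.

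The closest general results are the Sard theorem of Ioffe [5] and the generic continuity theorem of Daniilidis and Pang [6]. They already imply the qualitative property (1) at almost all data for closed semialgebraic mappings such as $S_0$. They give no bound on the modulus, and their exceptional sets depend on the mapping, hence on the width. Kurdyka, Orro and Simon [7] control the behavior of smooth semialgebraic maps at infinity, and Jelonek and Kurdyka [8] bound the degree of the set of generalized critical values of polynomial maps. Quantitative Sard theorems on bounded domains appear in [9, 10]. To our knowledge, the uniformity in the width, the bounds on the modulus and radius, and the threshold in Theorem 3 are new.

Our proofs borrow several ideas. Lemma 5 is a global, effective inequality of the type in Teissier's idealistic Bertini theorem [11]. Selecting a worst point along an algebraic section follows Yomdin's method [9], and Lemma 4 rests on the classical estimate for zero-free multivalent functions [12]. The flow in Lemma 6 is a variant of the Kuo-type vector fields of equisingularity theory. The comparison of successive derivatives in the proof of Theorem 2 is in the spirit of Kane [13].

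Jacot et al. [14] used Carathéodory's theorem to reduce regularized minimizers to width $O(n^2)$. We apply such a reduction to a gradient inequality. The four-neuron memorization block in Appendix C is adapted from Bubeck et al. [15]. Gaussian matrices are known to have exponentially ill-conditioned square submatrices, and Shmalo [16] found the exact rate. We need a submatrix that is also nearly consistent with the labels, and we construct one directly.

## 7 Conclusion

Outside one hypersurface, the entire stationary set of a DFCNN moves with the data at a bounded relative rate, and widening the network does not worsen the bound. On Gaussian data the rate becomes exponential once $n/d$ exceeds one.

We do not know whether the width-independent exponent $Hn^3$ is optimal, or whether any dependence on the depth is necessary. The lower bound concerns the worst solution, and a particular training algorithm may select a better one.

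## Appendix A

This appendix proves three lemmas on polynomials, and then Theorem 2. Here $C$ and $C_0$ are absolute constants. We use two classical facts.

* **Bloch's theorem.** The image of a holomorphic function $f$ on $\{|z|<r\}$ contains a disc of radius $c\,r|f'(0)|$, where $c>0$ is absolute.
* **Bézout's inequality** [17]. The degrees of the irreducible components of a complex affine variety defined by $l$ equations of degree at most $\delta$ sum to at most $\delta^l$. Taking the closure of a linear image does not increase the degree.

**Lemma 4.** *Let $Q(x,t)$ be a nonzero polynomial on $\mathbb C^N\times\mathbb C$ of degree at most $\Delta$. There is a nonzero polynomial $P(x)$ of degree at most $2\Delta^2$ with the following property. If $P(x_0)\neq0$ and $\varphi$ is a holomorphic germ at $x_0$ with $Q(x,\varphi(x))\equiv0$, then*

$$\|\nabla\varphi(x_0)\|\le C_0\Delta\,|\varphi(x_0)|/r_P(x_0).$$

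*Proof.* The zero germ satisfies the bound, so consider nonzero germs. Replace $Q$ by the product of its distinct irreducible factors that involve $t$, omitting the factor $t$. Every nonzero germ that was a root is still a root. If no factor remains, take $P=1$. Otherwise take

$$P=Q(x,0)\operatorname{Res}_t(Q,\partial_tQ).$$

This polynomial is nonzero and has degree at most $2\Delta^2$.

Where $P\ne0$, the leading coefficient of $Q$ in $t$ is nonzero, and the roots are simple and nonzero. So for any finite $r\le r_P(x_0)$, the germ $\varphi$ extends to a zero-free holomorphic function on the open ball of radius $r$ about $x_0$.

Fix a unit vector $v\in\mathbb C^N$ and put $f(z)=\varphi(x_0+zv)$ for $|z|<r$. If $f$ takes a value $t_0$ at more than $\Delta$ points, then $Q(x_0+zv,t_0)\equiv0$. Simplicity of the roots then gives $f\equiv t_0$. Otherwise, the image of $\log f$ contains no disc of radius greater than $\pi\Delta$, because such a disc contains $\Delta+1$ points congruent modulo $2\pi i$. Bloch's theorem gives $r|f'(0)/f(0)|\le C_0\Delta$. ∎

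**Lemma 5.** *Let $\Phi(x,u)$ be a real polynomial on $\mathbb R^N\times\mathbb R^k$ of degree at most $\delta$, where $k,\delta\ge1$. Put $K=(2\delta)^{Ck}$. There is a nonzero polynomial $P(x)$ of degree at most $K$ such that, whenever $P(x)\ne0$,*

$$\|\nabla_x\Phi(x,u)\|\le\frac K{r_P(x)}\Big(|\Phi(x,u)|+\sum_{j=1}^k|u_j\,\partial_{u_j}\Phi(x,u)|\Big)\qquad\text{for all }u\in\mathbb R^k.$$

*Proof.* Put $\Gamma=\|\nabla_x\Phi\|^2$ and $\Lambda=\Phi^2+\sum_j(u_j\partial_{u_j}\Phi)^2$. For $\eta>0$ and $\xi\in\mathbb R^k$ define

$$\Lambda_\eta=\Lambda+\eta(1+\|u\|^2)^\delta,\qquad \psi=\Gamma/\Lambda_\eta-\eta\|u\|^2+\xi^\top u .$$

For fixed $x$ the ratio is bounded in $u$, so $\psi(x,\cdot)$ attains its maximum. By Sard's theorem, for each $x$ and almost every $\xi$, all critical points of $\psi(x,\cdot)$ are nondegenerate. The exceptional pairs $(x,\xi)$ form a semialgebraic set. By Fubini's theorem we can fix $\xi$ with $\|\xi\|\le\eta$ so that nondegeneracy holds for almost every $x$.

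Introduce one more variable $u_0$ and consider the complex variety

$$\Lambda_\eta^2\,\nabla_u\psi=0,\qquad u_0=\Phi(x,u). \tag{4}$$

These are $k+1$ polynomial equations of degree at most $4\delta+1$. Keep the irreducible components that have dimension $N$ and dense projection to the $x$-space. Their total degree is at most $\Delta=(4\delta+1)^{k+1}$. For $0\le j\le k$, their projections to the $(x,u_j)$-space therefore lie in the zero set of a nonzero polynomial $Q_j$ of degree at most $\Delta$. Apply Lemma 4 to each $Q_j$, and let $P_\eta$ be the product of the resulting polynomials. Then $\deg P_\eta\le2(k+1)\Delta^2$.

Take a real $x$ with $P_\eta(x)\ne0$ at which nondegeneracy holds, and let $u^*$ maximize $\psi(x,\cdot)$. At the corresponding point of (4), the Jacobian with respect to $(u_0,u)$ is invertible. Near that point, (4) is the graph of holomorphic functions $\varphi_0,\dots,\varphi_k$ of $x$. This graph lies in a retained component, so $Q_j(x,\varphi_j(x))\equiv0$ for each $j$.

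Differentiating $\varphi_0=\Phi(x,\varphi_1,\dots,\varphi_k)$ gives, at $(x,u^*)$,

$$\nabla_x\Phi=\nabla\varphi_0-\sum_{j=1}^k\partial_{u_j}\Phi\,\nabla\varphi_j .$$

By Lemma 4 and the Cauchy–Schwarz inequality, $\Gamma\le K_0^2\Lambda/r_{P_\eta}(x)^2$ at this point, where $K_0=C_0\Delta\sqrt{k+1}$. Also $-\eta\|u\|^2+\xi^\top u\le\eta$ for every $u$. Maximality of $u^*$ now gives

$$\psi(x,u)\le K_0^2/r_{P_\eta}(x)^2+\eta\qquad\text{for all }u. \tag{5}$$

By continuity, (5) holds at every real $x$ with $P_\eta(x)\ne0$.

Normalize the coefficient vectors of the $P_\eta$ to unit length. Along some sequence $\eta\to0$ they converge to a nonzero polynomial $P$ with the same degree bound. Convergence is uniform on compact sets, so $\liminf r_{P_\eta}(x)\ge r_P(x)$. Fix $(x,u)$ with $P(x)\ne0$, multiply (5) by $\Lambda_\eta$, and pass to the limit. We obtain $\Gamma\le K_0^2\Lambda/r_P(x)^2$, which implies the claim. ∎

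**Lemma 6.** *Let $\Phi(x,u)\ge0$ be a polynomial, and split $u$ into blocks $u_1,\dots,u_k$. Suppose that for all $u$, at every point of the segment $[x,x']$,*

$$\|\nabla_x\Phi\|\le M\Big(\Phi+\sum_j\|u_j\|\,\|\nabla_{u_j}\Phi\|\Big). \tag{6}$$

*Put $x(t)=x+t(x'-x)$ and $\mu=M\|x'-x\|$. Then every zero of $\Phi(x,\cdot)$ is the starting point of a continuous path $u(t)$, $0\le t\le1$, with $\Phi(x(t),u(t))=0$ and*

$$\|u_j(t)-u_j(t')\|\le(e^{\mu|t-t'|}-1)\|u_j(t')\|\qquad\text{for all }j,t,t'. \tag{7}$$

*In particular, scalar blocks keep their signs.*

*Proof.* Write $\tau_j=\|u_j\|\|\nabla_{u_j}\Phi\|$. For $\eta>0$, start at the given zero and solve

$$\dot u_j=-\mu\,\frac{\|u_j\|^2\,\nabla_{u_j}\Phi(x(t),u)}{\sqrt{\tau_j^2+\eta^2}} .$$

The field is smooth and $\|\dot u_j\|\le\mu\|u_j\|$. So the solution exists on $[0,1]$ and satisfies (7) by Grönwall's inequality.

Since $\tau^2/\sqrt{\tau^2+\eta^2}\ge\tau-\eta$, inequality (6) gives $\frac d{dt}\Phi\le\mu(\Phi+k\eta)$. Hence $0\le\Phi\le k\eta(e^\mu-1)$ along the path. Let $\eta\to0$ and apply the Arzelà–Ascoli theorem. Finally, (7) makes the sign of a scalar block locally constant. ∎

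***Proof of Theorem 2.*** Let $q$ be a real univariate polynomial of degree at most $D$, and let $L>0$. A point with $|q'|>L|q|$ lies within $D/L$ of a complex root. Such points therefore have measure at most $2D^2/L$.

Now let $q$ take values in a Euclidean space, and let $\xi$ be a standard Gaussian vector in that space. If $\|q'(t)\|>L\|q(t)\|$, then $q'(t)-Lq(t)$ and $q'(t)+Lq(t)$ have positive inner product. Hence $|\xi^\top q'(t)|>L|\xi^\top q(t)|$ with probability at least $1/2$. By Fubini's theorem, the set $\{\|q'\|>L\|q\|\}$ has measure at most $4D^2/L$.

Apply this along each coordinate line to each derivative tensor $\nabla^lP$, $0\le l<D$. Outside an event of probability at most $4ND^3\phi/L$, we get

$$\|\nabla^lP(\bar x)\|\le(\sqrt NL)^l|P(\bar x)|\qquad\text{for all }l.$$

Since $P\not\equiv0$, this forces $P(\bar x)\ne0$. Taylor's formula gives

$$|P(\bar x+z)-P(\bar x)|\le(e^{\sqrt NL\|z\|}-1)|P(\bar x)|\qquad\text{for }z\in\mathbb C^N.$$

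Thus $r_P(\bar x)\ge\ln2/(\sqrt NL)$. Take $L=4ND^3\phi/\varepsilon$ and use $4/\ln 2<6$. The last assertion follows from Theorem 1(a). ∎

## Appendix B

This appendix proves Theorem 1.

**Step 1: A polynomial encoding.** Fix arbitrary masks $\Theta_h\in\{0,1\}^{m\times n}$. Treat $u=((W_h,Z_h,B_h)_{h\le H},a)$ as independent variables. As before, abbreviate $A_0=x$, $A_h=\Theta_h\circ Z_h$, $G_h=\Theta_h\circ B_h$ and $\rho=A_H^\top a-y$. Define the defects

$$E_h=Z_h-W_hA_{h-1},\qquad E_h'=B_h-W_{h+1}^\top G_{h+1}\ \ (1\le h<H),\qquad E'_H=B_H-a\rho^\top .$$

Put $\chi=0$ for $T=F$ and $\chi=1$ for $T=S_0$, and let

$$\Phi_\Theta=\sum_{h=1}^H\big(\|E_h\|^2+\|E_h'\|^2+\|G_hA_{h-1}^\top\|^2\big)+\chi\|\rho\|^2 .$$

This polynomial has degree at most 6. Suppose $\Theta_h=\mathbf 1(Z_h>0)$ for all $h$. Then $\Phi_\Theta=0$ says exactly that the $Z_h$ and $B_h$ are the true forward and backward passes, and that $w\in T(x)$ for the output vector $a$.

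**Step 2: From a gradient inequality to the modulus.** Let every entry of $a$, $Z_h$ and $B_h$ be a block. Let the remaining blocks be either the matrices $W_h$ or their entries. Suppose that every $\Phi_\Theta$ satisfies (6) with $M$ replaced by $K/r_P(x)$, where $K\ge1$. We claim that the corresponding modulus, $\kappa_T$ or $\kappa_T^{\rm e}$, is at most $8K/r_P(\bar x)$.

Take a finite $r$ with $0<r\le r_P(\bar x)$, and put $\kappa=8K/r$. On the ball of radius $1/\kappa$ about $\bar x$ we have $r_P\ge r/2$, so (6) holds there with $M=\kappa/4$. For $x,x'$ in this ball, $\mu=M\|x'-x\|\le1/2$.

Given $w\in T(x)$, apply Lemma 6 with its true masks, starting from its true forward and backward passes. The entries of each $Z_h$ keep their signs, so the masks stay correct. The endpoint is thus a solution for the data $x'$, but with output vector $\Omega a$. Here $\Omega$ is a positive diagonal matrix with $|\Omega_{jj}-1|\le e^\mu-1$, and we take $\Omega_{jj}=1$ when $a_j=0$.

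To restore $a$, multiply the new $W_H$ on the left by $\Omega$. The outputs and the signs of the preactivations do not change. The gradient in $W_H$ is multiplied by $\Omega^{-1}$, and the other gradients are unchanged. So we obtain $w'\in T(x')$. Each weight block has changed by a relative amount at most

$$e^{2\mu}-1\le4\mu=\kappa\|x'-x\|,$$

which proves the claim.

**Step 3: Proof of (b).** The vector $u$ has at most $3s$ entries, and there are $2^{nmH}$ masks. Apply Lemma 5 to each $\Phi_\Theta$, let $P$ be the product of the resulting polynomials, and use Step 2.

**Step 4: Proof of (a).** Suppose first that $d\ge n$, and take $P=\det(x^\top x)$. Then $r_P(\bar x)\le\sigma_{\min}(\bar x)$, so the claim follows from Theorem 3(a), which is proved directly in Appendix C. From now on let $d<n$.

Put $m_0=46n^2$. In the polynomials $\Phi_\Theta$ of width $m_0$, substitute $W_h=O_hV_h$, where $O_h$ has $9n$ columns. This gives $2^{m_0nH}$ polynomials of degree at most 6, each with $O(Hn^3)$ variables besides $x$. Apply Lemma 5 to all of them, and let $P$ be the product of the results. Both $\deg P$ and the constant $K$ are $2^{O(Hn^3)}$.

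By Step 2, it suffices to prove that for every width, every mask, every $u$, and every $x$ with $P(x)\neq0$,

$$\|\nabla_x\Phi\|\le\frac{4\sqrt n\,K}{r_P(x)}\Big(\Phi+\sum_h\|W_h\|\|\nabla_{W_h}\Phi\|+\sum_{h,j}\omega_{hj}\Big). \tag{8}$$

Here $\Phi=\Phi_\Theta$, and $\omega_{hj}$ is the sum of $|v\,\partial_v\Phi|$ over the entries $v$ in row $j$ of $Z_h$ and $B_h$, together with $v=a_j$ if $h=H$. We prove (8) by compressing the given point to width $m_0$.

*The derivatives.* Set $E_0'=0$ and $\zeta=\chi\rho-E_H'^\top a$, and define

$$\begin{aligned}
Y_h&=-W_{h+1}^\top E_{h+1}+A_hG_{h+1}^\top G_{h+1}\quad(0\le h<H),\qquad Y_H=a\zeta^\top,\\
Y_h'&=-W_hE'_{h-1}+G_hA_{h-1}^\top A_{h-1}\quad(1\le h\le H).
\end{aligned}$$

Direct differentiation gives

$$\begin{aligned}
&\tfrac12\nabla_x\Phi=Y_0,\qquad \tfrac12\nabla_a\Phi=A_H\zeta-E_H'\rho,\qquad \tfrac12\nabla_{W_h}\Phi=-E_hA_{h-1}^\top-G_hE_{h-1}'^\top,\\
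&\tfrac12\nabla_{Z_h}\Phi=E_h+\Theta_h\circ Y_h,\qquad \tfrac12\nabla_{B_h}\Phi=E'_h+\Theta_h\circ Y_h' .
\end{aligned}\tag{9}$$

*Selecting neurons.* For $h\geq1$, let $L_h\subset\mathbb R^m$ be spanned by the columns of

$$Z_h,\ A_h,\ B_h,\ G_h,\ E_h,\ E_h',\ Y_h,\ Y_h', \tag{10}$$

together with $a$ if $h=H$. Its dimension $\ell$ is at most $9n$. Let $o_1^\top,\dots,o_m^\top$ be the rows of a matrix whose columns form an orthonormal basis of $L_h$, so that $\sum_jo_jo_j^\top=I_\ell$.

By Carathéodory's theorem for cones there are $c_j\ge0$, at most $\ell(\ell+1)/2+1\le m_0$ of them nonzero, such that

$$\sum_jc_j^2\,o_jo_j^\top=I_\ell,\qquad\sum_jc_j^2\,\omega_{hj}=\sum_j\omega_{hj}. \tag{11}$$

Let $C_h\in\mathbb R^{m_0\times m}$ select the coordinates with $c_j>0$, multiply them by $c_j$, and pad with zeros. By (11), $C_h$ preserves inner products on $L_h$. Put $U_h=C_h\Pi_h$, where $\Pi_h$ is the orthogonal projection onto $L_h$. Then $U_h^\top U_h=\Pi_h$. For the input layer, set $L_0=\mathbb R^d$ and $C_0=U_0=I_d$.

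*The compressed point.* Keep $x$. Let $\tilde\Theta_h$ consist of the selected rows of $\Theta_h$, padded with zeros, and put

$$\tilde Z_h=C_hZ_h,\quad\tilde B_h=C_hB_h,\quad\tilde a=C_Ha,\quad\tilde W_h=U_hW_hU_{h-1}^\top .$$

Masking commutes with $C_h$, so $\tilde A_h=C_hA_h$ and $\tilde G_h=C_hG_h$.

If $v\in L_{h-1}$ and $W_hv\in L_h$, then $\tilde W_hC_{h-1}v=C_hW_hv$. The analogous identity holds for $W_h^\top$. By (10), these identities apply to the columns of

$$W_hA_{h-1},\qquad W_hE'_{h-1},\qquad W_h^\top G_h,\qquad W_h^\top E_h .$$

Since inner products on each $L_h$ are preserved, it follows that $\rho$, $\zeta$ and $Y_0$ are unchanged, and that each matrix in (10) is multiplied by $C_h$. From (9) and (11) we conclude:

* $\Phi$, $\nabla_x\Phi$ and $\sum_{h,j}\omega_{hj}$ are unchanged;
* $\|W_h\|$ and $\|\nabla_{W_h}\Phi\|$ do not increase.

*Applying the narrow inequality.* The matrix $\tilde W_h$ has rank at most $9n$. Write $\tilde W_h=O_hV_h$, where $O_h$ has $9n$ orthonormal columns. Then $\|O_h\|=3\sqrt n$ and $\|V_h\|=\|\tilde W_h\|$. By the chain rule and the Cauchy–Schwarz inequality, the terms $|v\,\partial_v\Phi|$ for the entries of $O_h$ and $V_h$ sum to at most

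$$(3\sqrt n+1)\,\|W_h\|\,\|\nabla_{W_h}\Phi\| .$$

The inequality of Lemma 5 at the compressed point therefore implies (8).

**Step 5: Proof of (c).** Use the preactivations as auxiliary variables. Then each of the statements $w\in S(x)$ and $w\in S_{\rm loc}(x)$ becomes an $\exists\forall$ formula. The first block contains the preactivations of $w$ and, in the local case, a radius. The second contains a competing weight vector and its preactivations. The formula has $s^{O(1)}$ variables and $s^{O(1)}$ polynomials of bounded degree.

We use two standard bounds [18]. Quantifier elimination turns such a formula into a Boolean combination of sign conditions on $2^{s^{O(1)}}$ polynomials $q(x,w)$ of degree $2^{s^{O(1)}}$. Also, $l$ polynomials of degree at most $\delta$ in $v$ variables realize at most $(2l\delta)^{O(v)}$ sign vectors. So the graph of $T$ is a union of $2^{s^{O(1)}}$ sets, each defined by one sign vector.

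For each such sign vector, put

$$\Phi(x,w,t)=\sum_{q\text{ of sign }0}q^2+\Big(t\prod_{q\text{ of sign }\pm}q-1\Big)^2 .$$

Apply Lemma 5 with $u=(w,t)$, and multiply the resulting polynomials over all these sign vectors. The degree and the constant are $2^{s^{O(1)}}$.

Every point with the given sign vector extends to a zero of $\Phi$. The sign vector is constant along any continuous path in $\{\Phi=0\}$. Hence the paths of Lemma 6, with scalar blocks, stay in the graph of $T$. The choice of $\kappa$ in Step 2 completes the proof. ∎

## Appendix C

***Proof of Theorem 3(a).*** Let $x,x'$ lie within $\sigma_{\min}(\bar x)/2$ of $\bar x$, and let $w\in T(x)$. Change only the first layer, to

$$W_1'=W_1+W_1(x-x')(x')^\dagger,$$

where $\dagger$ denotes the pseudoinverse. Then $W_1'x'=W_1x$, so $\rho$ and all $Z_h$ and $G_h$ are unchanged. By independence of the columns, $G_1x^\top=0$ and $G_1x'^\top=0$ are both equivalent to $G_1=0$. Thus $w'\in T(x')$. Finally, $\|(x')^\dagger\|_{\rm op}\le2/\sigma_{\min}(\bar x)$. The Gaussian statement follows from (G1) below. ∎

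***Proof of Theorem 3(b).*** The upper bound follows from Theorems 1(b) and 2, since $s=O(n)$. By the remark after Definition 1, it remains to construct $\bar w$.

Write $x$ for $\bar x$, and $x_I$ for the columns indexed by $I$. The constants $c,C>0$ depend only on $\alpha,m,H$ and may change from line to line. We use two facts about a standard Gaussian $q\times l$ matrix $\Gamma$.

* **(G1)** [19] If $q\ge l$, all singular values lie in $[\sqrt q-\sqrt l-t,\ \sqrt q+\sqrt l+t]$ with probability at least $1-2e^{-t^2/2}$.
* **(G2)** [20] With probability at least $1-e^{-t^2/2}$, every nonnegative unit vector $\lambda$ satisfies $\|\Gamma\lambda\|\ge\sqrt{q-1}-\sqrt{l/2}-t$. This is Gordon's inequality for the orthant, whose spherical part has Gaussian width at most $\sqrt{l/2}$.

**Step 1: A nearly singular system with a solution of moderate norm.** Let $b=\lfloor\min(\alpha-1,1)\,d/4\rfloor$. Choose disjoint index sets: a core $I_0$ of size $d-1-b$, a collection of $b$ pairs, and $b$ test indices.

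Greedy selection gives at least $e^{b/8}$ binary words of length $b$ with pairwise Hamming distance at least $b/4$. For a small constant $\gamma>0$, put $\epsilon=e^{-\gamma d}$ and keep $\lceil\epsilon^{-2}\rceil$ of these words. A word $\omega$ selects one index from each pair. Together with the core, these indices form a set $I_\omega$ of size $d-1$.

Let $\nu_\omega$ be a unit vector orthogonal to the columns of $x_{I_\omega}$. Let $g_\omega$ be the minimum-norm solution of $x_{I_\omega}^\top g=y_{I_\omega}$, so that $g_\omega\perp\nu_\omega$. By rotation invariance, $(d-1)/\|g_\omega\|^2$ has the $\chi^2_2$ distribution. Hence $\Pr(\|g_\omega\|>d)\le1/(2d)$. Call $\omega$ *good* if $\|g_\omega\|\le d$. By Markov's inequality, at least half of the words are good with probability at least $1-1/d$.

We next show that the planes $\mathcal V_\omega=\operatorname{span}(\nu_\omega,g_\omega)$ are uniformly transverse. They lie in the space $\mathcal V$ of vectors $g$ with $x_{I_0}^\top g=t(g)\,y_{I_0}$ for some scalar $t(g)$. For $\omega\ne\omega'$, put $J=I_\omega\cup I_{\omega'}$, so that $|J|\ge d-1+b/4$. Define $\varrho(g)=x_J^\top g-t(g)y_J$.

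Projecting $x_J^\top$ onto $y_J^\perp$ gives a standard Gaussian $(|J|-1)\times d$ matrix. For small $\gamma$, (G1) and a union bound over the pairs of words show that, with probability tending to one,

$$|t(g)|\le C\|g\|,\qquad c\sqrt d\,\|g\|\le\|\varrho(g)\|\le C\sqrt d\,\|g\|\qquad(g\in\mathcal V).$$

For $g\in\mathcal V_\omega$ and $g'\in\mathcal V_{\omega'}$, the vectors $\varrho(g)$ and $\varrho(g')$ have disjoint supports. Therefore

$$\|g+g'\|^2\ge c\,(\|g\|^2+\|g'\|^2). \tag{12}$$

Also $\|g_\omega\|\ge c$, because $t(g_\omega)=1$.

Condition on the features in the core and the pairs, assuming the events above. For a test index $k$ and a good word $\omega$, consider the event

$$\epsilon\le\nu_\omega^\top x_k\le2\epsilon,\qquad|g_\omega^\top x_k-y_k|\le\epsilon\|g_\omega\|. \tag{13}$$

It asks the projection of $x_k$ onto $\mathcal V_\omega$ to lie in a rectangle of area $2\epsilon^2$ at bounded distance from the origin. So its probability is at least $c\epsilon^2$. By (12), the projections onto two different planes have a joint density bounded by $C$. Two such events therefore occur together with probability at most $C\epsilon^4$.

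The number of good words satisfying (13) thus has mean at least $c$ and second moment at most $C$. By the Cauchy–Schwarz inequality, it is positive with probability bounded away from zero. The $b$ test features are independent. Hence, with probability tending to one, (13) holds for some test index $k$ and some good $\omega$.

For this choice put $I=I_\omega\cup\{k\}$. The matrix $x_I$ is invertible, and

$$\bar g:=x_I^{-\top}y_I=g_\omega+\frac{y_k-g_\omega^\top x_k}{\nu_\omega^\top x_k}\,\nu_\omega\qquad\text{satisfies}\qquad c\le\|\bar g\|\le2d .$$

**Step 2: Separating directions.** There are at most $b\lceil\epsilon^{-2}\rceil$ candidates for $I$. For each one, fix in advance a partition of its complement into at most $4\alpha-2$ groups $G$ of size at most $d/4$. This is possible for large $d$. In this step we also allow $G=\emptyset$.

For each candidate and each group, the following hold except with probability $e^{-cd}$, where $c$ does not depend on $\gamma$.

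* (i) $\sigma_{\min}(x_{G\cup\{j\}})\ge1$ for every $j\notin G$.
* (ii) Some unit vector $v$ orthogonal to the columns of $x_G$ has $v^\top x_i\ge1/10$ for all $i\in I$.

Statement (i) follows from (G1). For (ii), project the features in $I$ onto the orthogonal complement of those in $G$. This complement has dimension at least $3d/4$. By (G2) with $t=\sqrt d/20$, the convex hull of the projections is at distance at least $1/10$ from the origin. Let $v$ be the direction of its nearest point.

For small $\gamma$, a union bound gives (i) and (ii) for all candidates at once, including the one chosen in Step 1. We may also assume $\|x_j\|\le C\sqrt d$ for all $j$.

Add $d^{-2}\xi$ to $v$, where $\xi$ is standard Gaussian in the same orthogonal complement. With probability tending to one, $\|\xi\|\le d$, and then the inner products with the features in $I$ stay positive. By (i), each inner product with a feature outside $G$ has absolute value below $d^{-4}$ with probability at most $d^{-2}$. Hence there are vectors $v_G$ with

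$$\|v_G\|\le2,\quad v_G^\top x_j=0\ \ (j\in G),\quad|v_G^\top x_j|\ge d^{-4}\ \ (j\notin G),\quad v_G^\top x_i>0\ \ (i\in I).$$

**Step 3: The network.** Let $M$ be a sufficiently large fixed power of $d$. Take $Mv_\emptyset+\bar g$ and $Mv_\emptyset$ as the first two rows of $W_1$. With output signs $+,-$, they contribute

$$f_j=\bar g^\top x_j\,\mathbf 1(v_\emptyset^\top x_j>0)$$

at sample $j$. This equals $y_j$ for $j\in I$.

For each nonempty group $G$, property (i) gives vectors $u_G,e_G$ with

$$u_G^\top x_j=y_j-f_j,\qquad e_G^\top x_j=1+|y_j-f_j|\qquad(j\in G).$$

Their norms are bounded by a power of $d$ that does not depend on $M$. Add the four rows

$$Mv_G+e_G+u_G,\quad Mv_G+e_G,\quad Mv_G-e_G,\quad Mv_G-e_G+u_G,$$

with output signs $+,-,+,-$. For $j\in G$, exactly the first two are active, and they contribute $y_j-f_j$. For $j\notin G$, all four preactivations have the sign of $v_G^\top x_j$, and the contributions cancel.

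We have used at most $16\alpha-6$ rows. Fill the remaining rows with copies of $Mv_\emptyset$, which cancel in pairs.

For $h\ge2$, let $W_h=I_m+\mathbf 1\mathbf 1^\top/m$. These matrices have positive entries and satisfy $a^\top W_h=a^\top$. Every sample activates some first-layer neuron, so all later preactivations are positive. The resulting $\bar w$ has zero loss, norm at most $d^C$, and no vanishing preactivation. On the samples in $I$, every neuron is active.

**Step 4: The modulus.** Varying $\bar g$ moves the outputs on $I$ in any direction. Varying $u_G$ moves the outputs on $G$ in any direction and leaves the others fixed. Thus $\nabla_w\rho$ has rank $n$ near $(\bar x,\bar w)$. Since $R=\frac1n(\nabla_w\rho)^\top\rho$, the graphs of $F$ and $S_0$ coincide there.

Every nearby point $(x',w')$ of these graphs therefore satisfies

$$g(w')=(x'_I)^{-\top}y_I,$$

with $g$ as in (3). Move only the sample $x_k$, to $x_k+\tau\bar g/\|\bar g\|$. The derivative of the right-hand side at $\tau=0$ is

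$$-\|\bar g\|\,\nu_\omega/(\nu_\omega^\top x_k),$$

which has norm at least $c/\epsilon$ by (13). The map $g$ has Lipschitz constant at most $d^C$ near $\bar w$. So for small $\tau$, every nearby solution for the perturbed data is at distance at least $c\,d^{-C}e^{\gamma d}|\tau|$ from $\bar w$. Hence

$$\operatorname{lip}T(\bar x\mid\bar w)\ge c\,d^{-C}e^{\gamma d}.$$

Since $n=\Theta(d)$ and $\|\bar w\|\le d^C$, both lower bounds in the theorem follow. ∎
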